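\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\mh}{\hat{m}}
\newcommand{\tm}{\tilde{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Consistency for Regression from an Individual
Stable Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Morvai, Kulkarni and Nobel states that the limiting regression
function of a stable, non-random sequence with bounded responses can be
estimated in $L_2$ by dyadic histograms, given bounds on its variation over
the intervals $(-i,i]$. We derive the theorem from one identity, the normal
equation of the histogram, and summation by parts. Atoms of the limiting
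distribution need no separate treatment.

The original stopping rule may fail to stop when a dyadic cell has limiting
mass zero. Our proof covers the original estimates whenever they are defined,
and covers every limiting distribution once cells of very small relative
frequency are skipped. We also give a short proof that no scheme is
consistent when the variation is only known to be finite.
\end{abstract}

\section{Introduction}

A numerical sequence $(x_1,y_1),(x_2,y_2),\ldots$ can determine a
distribution $\mu$ and a regression function $m$ through its long-run averages
over intervals. These averages may converge arbitrarily slowly, so the
resolution of a histogram estimate is best chosen from the data.

Nobel, Morvai and Kulkarni \cite{NMK} showed how to do this for densities:
a finer histogram is accepted when its variation is compatible with a known
bound on that of the target. Morvai, Kulkarni and Nobel \cite{MKN} extended
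the method to regression, and showed that finite variation without a known
bound is not enough. Yakowitz, Gy\"orfi, Kieffer and Morvai \cite{YGKM} used
a different estimate for ergodic data with a known Lipschitz constant.

The only proof of the regression theorem that we know of is the original one.
It splits $\mu$ into atomic and continuous parts and proves convergence at
each atom. It then shows that the continuous part gives uniformly small mass
to fine cells, fixes an auxiliary partition, and counts the cells of that
partition on which the error is somewhere large. A preliminary lemma uses the
Jordan decomposition of $m$.

None of these steps is needed. The residuals of a histogram are orthogonal,
over the sample, to every function that is constant on its cells. By summation
by parts, this orthogonality holds approximately under $\mu$ for functions of
bounded variation. Applied to the histogram minus a fixed step function close
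to $m$, it says that the squared error is small. The only approximation result
we take for granted is that continuous functions of compact support are dense
in $L_1(\mu)$.

The tools are classical. Lemma~\ref{parts}, which is proved in full, joins the
usual quantile proof of the Glivenko--Cantelli theorem to the step function
case of Koksma's inequality \cite{Koksma}; see \cite{Gotz,AD} for that
inequality with general measures. Comparing a least squares estimate with a
fixed approximant by means of a uniform law of large numbers is a standard
method, and ignoring sparsely occupied cells is a familiar device; see
\cite{GKKW} for both. Dachiraju \cite{Dach} applies the Koksma--Hlawka
inequality to squared errors in scattered data approximation. The setting and
the variation test are those of \cite{NMK,MKN}.

Section 2 fixes notation, and Section 3 states the results, including a
necessary correction to the stopping rule of \cite{MKN}. The consistency
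theorem is proved in Section 4. Section 5, which is independent of it, treats
the negative result.

\section{The Deterministic Setting}

Let $\mu$ be a Borel probability measure on $\R$, let $m\in L_1(\mu)$, and put
$\nu(A)=\int_A m\,d\mu$. Real sequences $\bx=(x_i)$ and $\by=(y_i)$ give rise
to the empirical measures
\[
\hmu_n(A)=\frac1n\sum_{i=1}^n \one_A(x_i),\qquad
\hnu_n(A)=\frac1n\sum_{i=1}^n y_i\one_A(x_i).
\]
We write $(\bx,\by)\in\Omega(\mu,m)$, and call the pair \emph{stable} with
limiting distribution $\mu$ and limiting regression $m$, if
\begin{equation}\label{stable}
\hmu_n(A)\to\mu(A)\quad\mbox{and}\quad\hnu_n(A)\to\nu(A)
\end{equation}
whenever $A$ is a half-line $(-\infty,t]$ or a single point. Taking
differences gives (\ref{stable}) for all bounded intervals. Since $\hmu_n$
and $\mu$ have total mass one, the first limit holds for all unbounded
intervals too.

\section{Statement of Principal Results}

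For $S\subseteq\R$ let $V(h:S)$ be the supremum of
$\sum_j|h(t_j)-h(t_{j-1})|$ over finite increasing sequences in $S$, an empty
sum being zero. Write $V(h)=V(h:\R)$ and $I_i=(-i,i]$. Given a non-decreasing
$\alpha:\mathbb{N}\to(0,\infty)$, the class $\F(\alpha)$ consists of the
bounded measurable $m$ with $V(m:I_i)<\alpha(i)$ for every $i\ge1$.

For $k\ge1$ let $\pi_k$ be the partition of $\R$ into the cells
$((j-1)2^{-k},j2^{-k}]$, $j\in\mathbb{Z}$. The histogram $\mh_{k,n}$ equals
$\hnu_n(A)/\hmu_n(A)$ on each $A\in\pi_k$, with $0/0=0$. Fix thresholds
\[
\delta_k\ge0\quad\mbox{with}\quad 2^k\delta_k\to0 .
\]
A cell $A\in\pi_k$ is \emph{retained} at time $n$ if $\hmu_n(A)\ge\delta_k$,
and is \emph{skipped} otherwise. Let $R_{k,n}$ be the union of the retained
cells. Put $\tau_0=1$ and
\[
\tau_k=\min\{n>\tau_{k-1}:\ V(\mh_{k,n}:I_i\cap R_{k,n})<4\alpha(i)
\mbox{ for } 1\le i\le k\},
\]
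where $\min\emptyset=\infty$. If $\tau_k<\infty$, the estimate $\mh_k$ equals
$\mh_{k,\tau_k}$ on the cells retained at time $\tau_k$. A skipped cell takes
the value of the nearest retained cell to its left, or $0$ if there is none.
Finally let $\mh_0\equiv y_1$, and define the estimate at sample size $n$ by
\[
\tm_n=\mh_{\kappa_n},\qquad \kappa_n=\max\{k\ge0:\tau_k\le n\}.
\]
When $\delta_k\equiv0$ no cell is skipped, and these are exactly the estimates
of \cite{MKN}.

\begin{thm}\label{main}
Let $m\in\F(\alpha)$, let $\mu$ be any probability distribution on $\R$, and
let $(\bx,\by)\in\Omega(\mu,m)$ with $\by$ bounded.
\begin{itemize}
\item[(a)] If all $\delta_k$ are positive, or if $\mu$ has support $\R$, then
all $\tau_k$ are finite.
\item[(b)] Whenever all $\tau_k$ are finite,
\[
\int(\mh_k-m)^2\,d\mu\to0\quad\mbox{and}\quad\int(\tm_n-m)^2\,d\mu\to0 .
\]
\end{itemize}
In particular the scheme with $\delta_k=4^{-k}$, which uses only $\alpha$ and
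the data, is $L_2(\mu)$ consistent for every such $m$, $\mu$ and $(\bx,\by)$.
\end{thm}

\noindent
{\bf Remark 1.} Theorem 1 of \cite{MKN} is stated for $\delta_k\equiv0$ and
arbitrary $\mu$, and in that literal form it fails. Let $c=4\alpha(1)$,
$(x_1,y_1)=(0,c)$, and $(x_i,y_i)=(1,0)$ for $i\ge2$. This pair is stable,
with $\mu$ the point mass at $1$ and $m\equiv0$. For every $n\ge2$ we have
$\mh_{1,n}(0)=c$ and $\mh_{1,n}(1)=0$. Thus $\tau_1=\infty$, the estimate
$\mh_1$ is undefined, and $\tm_n\equiv c$ for all $n$. The gap is in Lemma 1
of \cite{MKN}, which passes to the limit in $\hnu_n(A)/\hmu_n(A)$ even when
$\mu(A)=0$. Part (b) proves the original assertion in every case where the
original estimates exist, and positive thresholds give consistency on the
whole class considered in \cite{MKN}.

\medskip
\noindent
{\bf Remark 2.} The corollaries for stationary processes in \cite{MKN} come
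from applying the theorem to each sample path. They hold in the same way for
the scheme with $\delta_k=4^{-k}$.

\medskip
The second result is Theorem 2 of \cite{MKN}. Here $\lambda$ is Lebesgue
measure on $[0,1]$.

\begin{thm}\label{negative}
Every regression scheme fails to be $L_2(\lambda)$ consistent on some pair
$(\bx,\by)\in\Omega(\lambda,m)$ with $x_i\in[0,1]$, $y_i\in\{0,1\}$ and
$V(m:(0,1])<\infty$.
\end{thm}

\section{Proof of Theorem \ref{main}}

Assume the hypotheses of the theorem, and let $B$ bound $|m|$ and all $|y_i|$.
Then $|\mh_k|\le B$, $|\nu(A)|\le B\mu(A)$ and $|\hnu_n(A)|\le B\hmu_n(A)$.
A \emph{step function} will mean a function of bounded support that is
constant on the cells of some $\pi_k$. Step functions approximate continuous
functions of compact support uniformly, so they are dense in $L_1(\mu)$.

\begin{lem}\label{parts}
There are numbers $d_n\to0$ such that every step function $h$ satisfies
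\[
\Big|\int h\,d(\hmu_n-\mu)\Big|\le d_nV(h)\quad\mbox{and}\quad
\Big|\int h\,d(\hnu_n-\nu)\Big|\le d_nV(h).
\]
\end{lem}

\noindent
{\bf Proof:} It suffices to treat $\hnu_n-\nu$, since $\hmu_n-\mu$ is the case
$y_i\equiv1$, $m\equiv1$. Put $D_n(t)=(\hnu_n-\nu)(-\infty,t]$. Summing over
the jumps of $h$, write $h=\sum_j c_j\one_{(-\infty,t_j]}$ with
$\sum_j|c_j|=V(h)$. The integral equals $\sum_jc_jD_n(t_j)$, so we need only
show that $\sup_t|D_n(t)|\to0$.

Fix $N\ge2$. Deleting the quantiles $\min\{t:\mu(-\infty,t]\ge j/N\}$,
$0<j<N$, from $\R$ leaves finitely many open intervals, each of $\mu$-mass at
most $1/N$. For each $t$, one of them, $P=(q,q')$, has $q\le t<q'$. With
$D_n(-\infty)=0$,
\[
|D_n(t)|\le|D_n(q)|+B\hmu_n(P)+B\mu(P).
\]
Stability now gives $\limsup_n\sup_t|D_n(t)|\le2B/N$, and $N$ is arbitrary.
$\Box$

\medskip
\noindent
{\bf Proof of Theorem \ref{main}:} (a) Fix $1\le i\le k$. List from left to
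right the cells $A_1,\ldots,A_r$ of $\pi_k$ in $I_i$ that have positive
$\mu$-mass. For large $n$ they include all retained cells in $I_i$: either
there are no null cells, or $\delta_k>0$ and the relative frequency of each
null cell eventually stays below $\delta_k$. Let $Z_j\in A_j$ be independent
random points with laws $\mu(\cdot\mid A_j)$. By (\ref{stable}), the value of
$\mh_{k,n}$ on $A_j$ tends to $E\,m(Z_j)$. Since $Z_1<\cdots<Z_r$,
\[
\limsup_{n\to\infty}V(\mh_{k,n}:I_i\cap R_{k,n})
\le E\sum_{j=2}^r|m(Z_j)-m(Z_{j-1})|\le V(m:I_i)<\alpha(i).
\]
So the test defining $\tau_k$ is passed for all large $n$, and (a) follows by
induction on $k$.

\medskip
(b) Fix $\epsilon>0$. Choose a step function $s$ with $|s|\le B$ and
$\int|s-m|\,d\mu<\epsilon$. Then choose an integer $T\ge1$ such that $s$
vanishes off $I_T$ and $\mu(I_T)>1-\epsilon$. Consider $k\ge T$ so large that
$s$ is constant on the cells of $\pi_k$, and write
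\[
n=\tau_k,\qquad f=\mh_k\one_{I_T},\qquad g=f-s .
\]
From left to right, $f$ takes the value $0$, possibly one copied value, the
values of $\mh_{k,n}$ on the retained cells in $I_T$, and $0$ again. The
definition of $\tau_k$ therefore gives $V(f)\le4\alpha(T)+4B$. Hence
$V(g)\le V(f)+V(s)$ and $V(gf)\le 2B\,V(f)+B\,V(g)$ are bounded uniformly
in $k$.

As $f$ and $g$ are constant on the cells of $\pi_k$ and vanish off $I_T$,
\begin{equation}\label{identity}
\begin{split}
\int g\,(f-m)\,d\mu={}&\int gf\,d(\mu-\hmu_n)+\int g\,d(\hnu_n-\nu)\\
&+\sum_{A\in\pi_k,\ A\subseteq I_T} g(A)\,\big[f(A)\hmu_n(A)-\hnu_n(A)\big].
\end{split}
\end{equation}
Let $k\to\infty$, so that $n\to\infty$. Both integrals on the right tend to
zero by Lemma~\ref{parts}. The bracket is zero on a retained cell, by the
definition of the histogram. Each of the at most $2T2^k$ skipped cells
contributes at most $4B^2\delta_k$ in absolute value, and $2^k\delta_k\to0$.
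Thus the left side of (\ref{identity}) tends to zero. Since $f-m=g+(s-m)$,
\begin{align*}
\int(\mh_k-m)^2\,d\mu
&\le\int(f-m)^2\,d\mu+4B^2\epsilon\\
&=\int g\,(f-m)\,d\mu+\int(s-m)(f-m)\,d\mu+4B^2\epsilon\\
&\le o(1)+2B\epsilon+4B^2\epsilon .
\end{align*}
This proves the first limit. The second follows because $\kappa_n\ge k$ as
soon as $n\ge\tau_k$. $\Box$

\section{Proof of Theorem \ref{negative}}

As in \cite{NMK,MKN}, we make the scheme follow one Rademacher function after
another. Presenting the data in pairs with opposite labels removes the need
for the discrepancy estimates and the conditions on block lengths used there.

\medskip
\noindent
{\bf Proof of Theorem \ref{negative}:} Call a sequence \emph{equidistributed}
if it gives every interval $A$ limiting relative frequency $\lambda(A)$. Fix
such a sequence $u_1,u_2,\ldots$ in $[0,1)$. Let
$h_k(u)=\lfloor2^ku\rfloor\bmod2$ be the $k$th binary digit of $u$, and let
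$S_ku$ be $u$ with that digit flipped. Given positive integers
$k_1,k_2,\ldots$, define
\[
x_{2i-1}=u_i,\qquad x_{2i}=S_{k_i}u_i,\qquad
y_j=h_{k_i}(x_j)\quad(j=2i-1,2i).
\]

(i) \emph{If $k_i=k$ for all large $i$, then
$(\bx,\by)\in\Omega(\lambda,h_k)$.} Indeed, $S_k$ permutes finitely many
intervals by translations, so $(S_ku_i)$ is equidistributed, and hence so is
$\bx$. Moreover $y_j=h_k(x_j)$ for large $j$, and on $[0,1)$ the function
$h_k$ is the indicator of a finite union of intervals.

(ii) \emph{If $k_i\to\infty$, then $(\bx,\by)\in\Omega(\lambda,1/2)$.} Indeed,
the $i$th pair has one point labelled $0$ and one labelled $1$, both within
$2^{-k_i}$ of $u_i$. Perturbations tending to zero preserve equidistribution,
as one sees by slightly enlarging and shrinking any given interval. So the
points with either label are equidistributed and make up half of the sequence.

All these limiting regressions have finite variation on $(0,1]$. Suppose that
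a scheme is consistent for every pair in (i) and (ii), and construct $(k_i)$
in stages $k=1,2,\ldots$. At stage $k$, append one or more terms equal to $k$,
stopping when the estimate from the data so far is within $1/4$ of $h_k$ in
$L_2(\lambda)$. By (i), every stage ends. The resulting sequence has
$k_i\to\infty$, so by (ii) its estimates converge to the constant $1/2$. But
$|h_k-1/2|\equiv1/2$, so at the end of each stage the estimate is at distance
at least $1/4$ from that constant. This is a contradiction. $\Box$

\end{document}
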